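# On the Universal Accuracy of Jordan Centers for Locating Infection Sources in Regular Trees and Hyperbolic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jordan center of a set of infected nodes can be computed without knowing how the infection spreads. Luo, Tay and Leng showed that on trees it is the source of a most likely infection path under the SI, SIR, SIRI and SIS models. This does not imply that it is close to the true source. The known bounds on its error concern infections without reinfection that are strong enough to advance one hop in every time slot. We prove that under all four models, whenever an infinite outbreak is possible, the distance from the Jordan center to the source has an exponential tail, uniformly in the observation time. The rates may vary randomly from node to node, and only a fraction of the infected nodes need be observed. The network may be any regular tree of degree at least three, or any Cayley graph of a non-elementary hyperbolic group. With several sources, we show that every $k$-Jordan center set comes within a bounded distance of each surviving source with high probability. Under the SIS model, no estimator has an error tail that decays faster than exponentially.

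## I. Introduction

Diseases, rumors and computer viruses travel by random transmissions between neighbors in a network, and we call each of them an infection. The standard models differ in what happens to a node after it is infected. It stays infected in the Susceptible-Infected (SI) model and may become immune in the Susceptible-Infected-Recovered (SIR) model. It may recover and relapse in the Susceptible-Infected-Recovered-Infected (SIRI) model, and may become susceptible again in the Susceptible-Infected-Susceptible (SIS) model. An observer who sees one snapshot of an outbreak seldom knows the model, the rates or the elapsed time.

Source estimation from a snapshot began with the work of Shah and Zaman [1] on the SI model. For this model, Khim and Loh [2] constructed confidence sets of bounded size on regular trees. Zhu and Ying [3], [4] proposed the Jordan center, a node whose largest distance to an observed infected node is smallest. They showed that it is the source of a most likely infection path under the SIR model on trees. Luo, Tay and Leng [5] (see also [6]) proved this property for all four models, under conditions on the rates, and proposed the Jordan center as a universal estimator. Their simulations indicate that it is accurate, even on networks with cycles.

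Optimality for a most likely path does not explain this accuracy. Consider an SI infection on the infinite line with infection probability in $(0,1)$. The theorem of [5] applies, but the error of the Jordan center at time $t$ is of order $\sqrt t$.

Bounded error was proved in [3], [4] for the SIR model on trees, provided that the minimum number of children times the minimum one-slot infection probability exceeds one. For an SI infection on the tree of degree three, this requires an infection probability above $1/2$. Related results treat several SIR sources on regular trees [7], persistence of the Jordan center in SI and independent cascade models [8], and independent cascades on random graphs [9].

Under the condition of [3], [4], several branches of the outbreak advance at the largest possible speed, so they stay level with each other. Without it, the progress along any fixed ray fluctuates without bound, and one must show that the deepest infected nodes of different branches still stay level. Reinfection and cycles also make the branches dependent. We know of no earlier time-uniform error bound under the SIS or SIRI model.

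Our main contributions are as follows.

1. For a single source, the probability that a Jordan center is more than $r$ hops from the source is at most $Ce^{-cr}$ at every time. This holds for a general class of spreading processes on regular trees and hyperbolic Cayley graphs, with partial observations (Theorem 1).
2. For the SI, SIR, SIRI and SIS models, the bound holds throughout the regime in which an infinite outbreak has positive probability (Theorem 2).
3. For at most $k$ sources in arbitrary positions, the $k$-Jordan center set of [5] locates every surviving source up to a bounded distance (Theorem 3). Multiple sources under the SIR, SIRI and SIS models were left open in [5]. Our answer is in terms of error distance rather than most likely paths.
4. No estimator has a superexponential error tail under the SIS model, and hyperbolicity cannot be dropped from Theorem 1.

The doubling argument that controls the radius of the outbreak is due to Dekking and Host [10]. Benjamini and Zeitouni [11] applied it to first passage percolation in half-spaces of hyperbolic lattices. The idea of pinning the Jordan center between two deep branches comes from [3]. The additional work here is to find independent copies of the infection at every supercritical rate, and to compare them with an outbreak that may backtrack or wind around the source.

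Section II gives the model. Sections III and IV treat one source and several sources. Section V shows the limits of the results, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Network Model

The network $G=(V,E)$ is the Cayley graph of a group with respect to a finite symmetric generating set. We identify nodes with group elements, so left multiplication preserves the graph distance $d$. Let $o$ be the identity, let $|x|=d(o,x)$, and let $B(x,\ell)$ be the ball of radius $\ell$ around $x$. Write $B_\ell=B(o,\ell)$ and $\partial B_\ell=\{x:|x|=\ell\}$. The *Gromov product* is
$$(x|y)=\tfrac12\big(|x|+|y|-d(x,y)\big).$$
On a tree, it is the length of the common part of the paths from $o$ to $x$ and to $y$. In general it lies between $0$ and $\min\{|x|,|y|\}$, changes by at most one when $x$ moves one hop, and satisfies $(gx|gy)\le |g|+(x|y)$.

**Assumption 1.** The group is neither finite nor virtually cyclic, and there is $\delta\ge1$ such that
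$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta\qquad\text{for all }x,y,z. \tag{1}$$

These are the non-elementary hyperbolic groups. Their Cayley graphs include all regular trees of degree at least three, regular trees of cliques, and the tilings of the hyperbolic plane given by surface groups.

### B. Infection Spreading Model

Time is slotted. At time $0$, the infected nodes form a finite set $S$ of sources. Each node $v$ has probabilities $p_s(v)$, $p_i(v)$ and $p_r(v)$. These triples are independent and identically distributed over the nodes, with $\mathbb E p_s(v)>0$. All probabilities below include this randomness.

1. *SIS model.* An uninfected node $v$ with an infected neighbor is infected in the next slot with probability $p_s(v)$. An infected node stays infected with probability $p_i(v)$. As in [5], we require $p_s(v)\le p_i(v)$.
2. *SI model.* This is the SIS model with $p_i\equiv1$.
3. *SIRI model.* In each slot, each infected neighbor of a node $v$ that has never been infected transmits to it independently with probability $p_s(v)$. An infected node stays infected with probability $p_i(v)$ and otherwise recovers. A recovered node relapses with probability $p_r(v)$.
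4. *SIR model.* The rules are those of the SIRI model with $p_r\equiv0$.

The link-by-link transmission in the last two models follows [3], [4]. On a tree with one source, it coincides with the rule in [5].

For the SIRI model, we assume that the three probabilities are bounded below by a positive constant. For the SIS and SIR models, we assume that the pair $(p_s(v),p_i(v))$ is *associated*: any two bounded increasing functions of it have nonnegative covariance. Constant rates and independent rates are examples. At the observation time, each currently infected node is reported independently with a fixed positive probability.

Our proofs use only the following general description. The nodes carry independent labels $\omega_v$. For neighbors $x,y$ and times $0\le s<s'$, the labels declare the *arrow* $(x,s)\to(y,s')$ open or closed. It is a *unit arrow* if $s'=s+1$. A *chain* is a sequence $(x_0,s_0)\to\dots\to(x_n,s_n)$ of open arrows, where $n\ge0$. The set $W_t$ of nodes infected at least once by time $t$ consists of the nodes that chains from $S\times\{0\}$ reach by time $t$. Let $W_\infty=\bigcup_tW_t$. The observer sees a set $V_t\subset W_t$.

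**Assumption 2 (Locality and homogeneity).** The state of an arrow from $x$ to $y$ is determined by $\omega_x$ and $\omega_y$, and by $\omega_y$ alone if it is a unit arrow. The joint law of the arrows is invariant under left multiplication and time shifts.

**Assumption 3 (Positivity).** There is $\varepsilon>0$ such that, for every unit arrow and every event $\mathcal A$ that is increasing in the set of open arrows,
$$\mathbb P(\mathcal A\text{ occurs and the arrow is open})\ge\varepsilon\,\mathbb P(\mathcal A).$$

By iteration, also requiring $j$ given unit arrows to be open costs at most a factor $\varepsilon^j$.

**Assumption 4 (Visibility).** There is $q>0$ with the following property. For every $S$ and $t$, there is a random set $A_t\subset W_t$ of *carriers* such that, for all $j$, each node of $W_{t+j}\setminus W_t$ is within distance $j$ of $A_t$. Moreover,
$$\mathbb P(V_t\cap F=\emptyset\mid W_t,A_t)\le(1-q)^{|F|}\qquad\text{whenever }F\subset A_t.$$

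Proposition 5 verifies these assumptions for the four models.

### C. Some Notations and Definitions

**Definition 1.** A *$k$-Jordan center set* of a nonempty set $V_t$ is a set $\hat S$ of at most $k$ nodes that minimizes $\max_{u\in V_t}d(u,\hat S)$. For $k=1$, its element is a *Jordan center*.

**Definition 2.** The infection is *supercritical* if, for a single source, $\mathbb E|W_t|$ is not bounded by any polynomial in $t$.

**Definition 3.** For $U\subset V$, a *$U$-chain* is a chain whose nodes after the first lie in $U$, and whose first arrow, if there is one, is a unit arrow.

By Assumption 2, the labels in $U$ determine all $U$-chains, as well as all chains that lie entirely in $U$.

The *radius* of the outbreak is $R_t=\max_{u\in W_t}d(u,S)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $G$ and the law of the process, and never on the observation time.

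## III. Single Source Estimation

In this section, Assumptions 1–4 hold, and $S=\{o\}$ unless stated otherwise.

### A. Cones

We first construct a substitute for the subtrees of a tree. A non-elementary hyperbolic group contains two elements of infinite order whose four endpoints at infinity are distinct [12, Ch. 8]. The mutual Gromov products of their $n$th and $(-n)$th powers are therefore bounded by a constant $\kappa$, while the lengths of these powers tend to infinity.

Put $L=\kappa+2\delta$ and $M=L+\delta$. Taking high powers gives elements $a,b$ with $|a|,|b|>3M$ and $(f|f')\le\kappa$ for distinct $f,f'\in\{a,a^{-1},b,b^{-1}\}$. For each of these four elements $f$, define
$$H(f)=\{x:(x|f)>L\},\qquad H^+(f)=\{x:(x|f)>2M\}.$$
Also define
$$D=\{x:(x|a^{-1})\le M\},\qquad D^-=V\setminus H(a^{-1})\subset D.$$
Let $\zeta$ be the last node outside $D$ on a fixed shortest path from $a^{-1}$ to $o$. We call $gD$ a *cone* and $g\zeta$ its *gate*. Let $\Lambda=\max\{|a|,|b|\}$, and let $\mathcal P_j$ be the set of words of length $j$ in the letters $a,b$ that end in $a$.

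**Lemma 1.**

(a) If $f\ne f'$, $x\in H(f)$ and $y\in H(f')$, then $(x|y)\le L$. The four sets $H(f)$ are disjoint. There are $\lambda,c_0>0$ such that every walk $x_0,\dots,x_n$ from $H(f)$ to $H(f')$ satisfies $\sum_{i=1}^ne^{-\lambda|x_i|}\ge c_0$.

(b) If $(x|f^{-1})\le M$, then $fx\in H^+(f)$. If $x\notin H(f)$, then $\min\{(x|y),(y|f)\}\le M$ for every $y$.

(c) If $w\in\mathcal P_j$ begins with $f$, then $wD\subset H^+(f)\subset D$. The cones $wD$, $w\in\mathcal P_j$, are disjoint, and nodes in different ones have Gromov product at most $L+j\Lambda$.

(d) For each node $z$, fix $f(z)\in\{a,b\}$ with $z^{-1}\notin H(f(z))$. Every $y\in H^+(f(z))$ satisfies
$$|zy|\ge|z|+|y|-2M>|z|,\qquad (zy|z)\ge|z|-M.$$
If $z,z'\in\partial B_\ell$ and $d(z,z')>2M+4\delta$, then $zH^+(f(z))$ and $z'H^+(f(z'))$ are disjoint, and Gromov products between them are less than $\ell$.

(e) For $x\in D$, there is a walk from $\zeta$ to $x$ of length at most $|x|+\Lambda$ whose nodes after the first lie in $D$. For $x\notin D$, there is a walk from $x$ to $\zeta$ of length at most $|x|+2\Lambda$ that avoids $D$.

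The proof is in Appendix A. We call a subset of a sphere *separated* if its nodes are more than $2M+4\delta$ apart. By greedy coloring, every sphere is a union of a bounded number of separated sets.

### B. The Radius of the Outbreak

A supercritical infection reproduces itself in disjoint cones.

**Proposition 1.** Suppose the infection is supercritical. There are a time $T$, a finite set $Q$, and finitely many pairs $(g_i,s_i)$ with $s_i\le T$, such that:

(a) $Q$ and the cones $g_iD$ are pairwise disjoint subsets of $D$;

(b) $|g_iy|\ge|y|+1$ for all $y\in D\cup\{\zeta\}$, and Gromov products between different cones $g_iD$ are bounded;

(c) the number $Z$ of indices $i$ for which a $Q$-chain joins $(\zeta,0)$ to $(g_i\zeta,s_i)$ has mean at least $3$.

The proof is in Appendix B. The proposition defines a branching process. An *individual* is a pair $(g,s)$. Its children are the pairs $(gg_i,s+s_i)$ for which a $gQ$-chain joins $(g\zeta,s)$ to $(gg_i\zeta,s+s_i)$. By (a), different individuals in one family tree use disjoint sets of labels. The family tree is therefore a Galton–Watson tree with offspring law $Z$. Its survival is an increasing event of positive probability.

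Let $Y_t$ be the largest value of $|u|$ over nodes $u$ that a $D$-chain from $(\zeta,0)$ reaches by time $t$.

**Proposition 2.** Suppose the infection is supercritical. There are $\eta>0$ and nondecreasing integers $m_t\ge0$ such that, for all $t$ and $r$,
$$m_{t+T}\ge m_t+1,\qquad \mathbb P(Y_t\ge m_t)\ge\eta,\qquad \mathbb P(R_t\ge m_t+r)\le Ce^{-cr}.$$

The proof is in Appendix C. The same sequence $m_t$ appears in both probability bounds. Thus an infection confined to one cone keeps up with the unrestricted outbreak, up to a bounded distance, with probability bounded away from zero. We never need to compute $m_t$.

### C. Distance Between the Jordan Center and the Source

We now show that a large outbreak starts a surviving family near the source. Let $K=3\Lambda$ and $g(z)=zf(z)a$, and put
$$U_\ell=\bigcup_{|z|>\ell+K}\big(B(z,K)\cup g(z)D\big),\qquad X_\ell=V\setminus U_\ell .$$
The sets $X_\ell$ increase with $\ell$, and Lemma 1(c),(d) gives $B_\ell\subset X_\ell\subset B_{\ell+K}$.

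A node $y\in U_\ell$ adjacent to $X_\ell$ has $|y|\le\ell+K+1$, so it lies in none of the cones in the union. It therefore lies in one of the balls $B(z,K)$. Inside that ball, it is joined to the gate $g(z)\zeta$ by a walk of length at most $2K$.

Let $\tau_\ell$ be the first time that a chain from $(o,0)$ lying in $X_\ell$ reaches a node adjacent to $U_\ell$. It is determined by the labels in $X_\ell$. If $\tau_\ell<\infty$, choose by a fixed rule such a node, together with a walk of length $j\le2K+1$ from it through $U_\ell$ to a gate $g(z)\zeta$ as above. We say that *trial $\ell$ succeeds* if the consecutive unit arrows along this walk, starting at time $\tau_\ell$, are open and the family of $(g(z),\tau_\ell+j)$ survives.

**Proposition 3.** Suppose the infection is supercritical. There are $c_1>0$ and an integer $C_1$ such that the following hold for every $n\ge1$.

(a) The probability that $W_\infty\not\subset B_{n+K}$ and none of the trials $0,\dots,n$ succeeds is at most $Ce^{-cn}$.

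(b) Let $\ell\le n$. Condition on the labels in $X_\ell$, suppose $\tau_\ell<\infty$, and let $t'\ge0$. Except with conditional probability $Ce^{-cn}$, success of trial $\ell$ implies that there are $v_1,\dots,v_N\in W_{\tau_\ell+t'+C_1n}$, with $N=\lceil c_1n\rceil$, such that
$$|v_i|\ge m_{t'}-C_1n,\qquad (v_i|v_j)\le C_1n\quad(i\ne j).$$

The proof is in Appendix D. We will apply part (b) slightly *after* the observation time. If the infection soon passes its current radius in many directions, then it must already have carriers near that radius in those directions. The next result makes this precise, and it allows several sources.

**Proposition 4.** Let $o\in S$, $|S|\le k<N$ and $0\le\Delta\le J$. Let $\mathcal E$ be the event that there are $v_1,\dots,v_N\in W_{t+J}$ with
$$|v_i|>\max\{R_t+\Delta+\delta,\ 4J\},\qquad (v_i|v_j)\le\Delta\quad(i\ne j).$$
Outside an event of probability at most $(k+1)(1-q)^{\lfloor (N-k)/(k+1)\rfloor}$, the event $\mathcal E$ implies that $V_t\neq\emptyset$ and that $d(o,\hat S)\le7J+2\delta$ for every $k$-Jordan center set $\hat S$.

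The proof is in Appendix E. Let $\mathrm{err}_t$ be the largest distance from the source to a Jordan center of $V_t$, with $\mathrm{err}_t=0$ if $V_t$ is empty. Propositions 2–4 give our main result, which is proved in Appendix F.

**Theorem 1.** Suppose that Assumptions 1–4 hold and the infection is supercritical. There are $c,C>0$ such that
$$\mathbb P(\mathrm{err}_t>r)\le Ce^{-cr}\qquad\text{for all }t,r\ge0.$$

For the four models, supercriticality follows from survival. Swart [13] proved a statement of this kind for the homogeneous contact process on nonamenable groups, by a different method.

**Proposition 5.** The four models of Section II-B satisfy Assumptions 2–4. Each is supercritical whenever $\mathbb P(|W_\infty|=\infty)>0$.

The proof is in Appendix G. Since $\mathrm{err}_t\le2\sup_{u\in W_\infty}|u|$ always holds, we obtain the following.

**Theorem 2.** Let $G$ satisfy Assumption 1, and let the infection follow the SI, SIR, SIRI or SIS model of Section II-B. Then
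$$\lim_{r\to\infty}\ \sup_t\ \mathbb P(\mathrm{err}_t>r)=0.$$
If an infinite outbreak has positive probability, the convergence is exponentially fast.

In the latter case, a ball of radius $O(\log(1/\alpha))$ around any Jordan center misses the source with probability at most $\alpha$, however large the outbreak has become. The implied constant depends on the model, but the estimator does not.

## IV. Multiple Sources Estimation

We say that a source $x$ *survives* if chains from $(x,0)$ reach infinitely many nodes, so that $x$ alone would cause an infinite outbreak. Some such condition is needed, since an SIR or SIS infection that dies out leaves no trace in the snapshot.

**Theorem 3.** Suppose that Assumptions 1–4 hold and the infection is supercritical. For every $k\ge1$ and $\alpha>0$, there are $r$ and $t_0$ with the following property. For every source set $S$ with $|S|\le k$, every $x\in S$ and every $t\ge t_0$, with probability at least $1-\alpha$ one of the following holds:

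- $x$ does not survive;
- $V_t\ne\emptyset$, and every $k$-Jordan center set of $V_t$ contains a node within distance $r$ of $x$.

The proof is in Appendix H. By Proposition 5, the theorem applies to all four models. The constants do not depend on the positions of the sources, so their outbreaks may overlap to any extent. Only an upper bound on the number of sources is needed.

If there are exactly $k$ sources, more than $2r$ apart, and the second alternative holds for all of them, then the estimated nodes and the sources are matched one to one. The case $k=1$ also shows that, given survival, the snapshot is nonempty with probability tending to one.

## V. Limits of Source Estimation

Knowledge of the model cannot improve the form of the bound in Theorem 1.

**Proposition 6.** Consider the SIS model with constant rates $0<p_s\le p_i<1$ and $\mathbb P(|W_\infty|=\infty)>0$, in which every infected node is observed. There is $C$ with the following property. For every integer $r\ge1$, every $t\ge2r+1$, and every estimator based on $V_t$, $t$ and the rates, there is a source for which, with probability at least $e^{-Cr}$, the snapshot is nonempty and the error exceeds $r$.

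Rapid growth of the network is not enough for Theorem 1, even if the network is nonamenable.

**Proposition 7.** Let $G$ be the strong product of the tree of degree four and the line, which is a Cayley graph of $F_2\times\mathbb Z$. Consider the fully observed SI model with $p_s=1/6$. Then $\liminf_{t\to\infty}\mathrm{err}_t/t>0$ with positive probability.

Both results are proved in Appendix I.

## VI. Conclusion

On regular trees and hyperbolic Cayley graphs, the Jordan center stays within a bounded distance of the source with high probability under the SI, SIR, SIRI and SIS models. This holds at all rates that allow an infinite outbreak, under partial observation, and for several sources. It gives a statistical justification for the universality proposed in [5].

Our argument uses discrete time, homogeneity in law, and a representation of the infection by chains. It does not cover continuous time, temporary immunity, or the irregular trees that [4] treats for fast infections.

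## Appendix A: Proof of Lemma 1

(a) Two applications of (1) give $\kappa\ge\min\{(f|x),(x|y),(y|f')\}-2\delta$. Hence $(x|y)\le L$. We cannot have $x=y$, because $(x|x)=|x|\ge(x|f)>L$.

For the last claim, we use the standard argument for visual metrics [12, Ch. 7]. Let $e^{2\lambda\delta}=2$, $\psi(x,y)=e^{-\lambda(x|y)}$ and $\Psi=\sum_{i=1}^n\psi(x_{i-1},x_i)$. We show by induction on $n\geq1$ that $\psi(x_0,x_n)\le2\Psi$.

Choose a step such that the steps before it and the steps after it each contribute at most $\Psi/2$. This divides the walk into at most three pieces. By induction, the endpoints of each piece have $\psi\le\Psi$. Two applications of (1) complete the induction. Since $(x_{i-1}|x_i)\ge|x_i|-1$ and $(x_0|x_n)\le L$, we may take $c_0=e^{-\lambda(L+1)}/2$.

(b) The first claim follows from the identity
$$(gx|g)+(x|g^{-1})=|g|,\tag{2}$$
which holds for all $g,x$. The second follows from (1) and $(x|f)\le L$.

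(c) By (b), $aD\subset H^+(a)$. The sets $H^+(a)$ and $H^+(b)$ avoid $H(a^{-1})\cup H(b^{-1})$. Hence they lie in $D$, and (b) gives the first claim by induction on $j$. After the common prefix of two distinct words is removed, one cone lies in $H(a)$ and the other in $H(b)$. Now apply (a).

(d) By (b), $(z^{-1}|y)\le M$. The displayed inequalities follow from $|zy|=d(z^{-1},y)$, from $|y|>2M$, and from (2). For $u,u'$ in the two sets,
$$\ell-M-2\delta>(z|z')\ge\min\{\ell-M,(u|u')\}-2\delta .$$
Thus $(u|u')<\ell-M$. Since $|u|>\ell$, we have $u\ne u'$.

(e) By the triangle inequality, $(\cdot|a^{-1})$ is nondecreasing along a shortest path that leaves $o$, and along a shortest path that ends at $a^{-1}$. For $x\in D$, go from $\zeta$ to $o$ along the fixed path and then to $x$ along a shortest path. For $x\notin D$, go to $a^{-1}$ along a shortest path and then to $\zeta$ along the fixed path. ∎

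## Appendix B: Proof of Proposition 1

We first compare unrestricted chains with $D$-chains. Let $\chi_t$ be the expected number of nodes of $D^-$ that $D$-chains from $(\zeta,0)$ reach by time $t$.

**Lemma B.1.** There is $C$ such that, with $j_s=\lceil C\log(s+2)\rceil$,
$$\mathbb E|W_t|\le\sum_{s=0}^t(s+2)^C\chi_{t-s+j_s},\tag{3}$$
$$\mathbb P(R_t\ge r)\le\sum_{s=0}^t(s+2)^C\,\mathbb P(Y_{t-s+j_s}\ge r-\Lambda).\tag{4}$$

*Proof.* Choose $C'$ with $\sum_{i\ge1}(i+2)^{-\lambda C'}<c_0$. We claim that every chain from $(o,0)$ has a point $(x,s)$ with $|x|\le C'\log(s+2)$ from which on it stays in $D^-$ or stays in $bD^-$.

The complements of these two sets are $H(a^{-1})$ and $bH(a^{-1})\subset H(b)$. If the chain avoids $H(a^{-1})$ or avoids $H(b)$, take $(x,s)=(o,0)$. Otherwise, let $x_0,\dots,x_n$ be its nodes, and let $l$ be the largest index for which $x_l,\dots,x_n$ meets both. The nodes after $x_l$ avoid one of the two sets, and some segment starting at $x_l$ joins them. By Lemma 1(a), some $i>l$ has $|x_i|\le C'\log(i+2)$. The chain arrives at $x_i$ at time at least $i$, which proves the claim.

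For each $s$, there are at most $(s+2)^C$ choices of $x$ and of $g\in\{o,b\}$ with $x\in gD^-$. Fix one. Lemma 1(e) gives a walk from $\zeta$ to $g^{-1}x$ of some length $j\le j_s$. Up to translation and a time shift, the chains from $(x,s)$ inside $gD^-$ have the law of the chains from $(g^{-1}x,j)$ inside $D^-$. Opening the unit arrows along the walk extends the latter to $D$-chains from $(\zeta,0)$. By Assumption 3, this costs a factor no smaller than $\varepsilon^j\ge(s+2)^{-C}$. Finally, $|g^{-1}u|\ge|u|-\Lambda$ for every $u$. Both inequalities follow by summation. ∎

*Choosing candidate cones.* By (3), $\chi_t$ is not polynomially bounded. Given $t$, let $j$ be the least integer with $2^{j-2}\ge t+2$, and let $J=(j+2)\Lambda=O(\log t)$.

The nodes counted by $\chi_t$ lie in $B_{t+\Lambda}$, and $B_{J+2M}$ has size polynomial in $t$. So, for any exponent $A$, there are arbitrarily large $t$, a radius $\ell>J+2M$ and a separated set $F\subset D^-\cap\partial B_\ell$ such that
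$$\sum_{z\in F}\mathbb P\big(\text{a $D$-chain from $(\zeta,0)$ reaches $z$ by time $t$}\big)\ge t^A.\tag{5}$$

Call $g=zw$ a *candidate* if $z\in F$ and $w\in\mathcal P_j$ begins with $f(z)$. By Lemma 1(c),(d), the candidate cones are disjoint and have bounded mutual Gromov products.

Every $u\in gD\cup B(z,J)$ has $(u|z)>M$. Since $z\notin H(a^{-1})$, Lemma 1(b) gives $gD\cup B(z,J)\subset D$. Moreover, for $y\in D$,
$$|gy|\ge\ell+|y|-|w|-2M>|y|,\qquad |g\zeta|\ge\ell-|w|-|\zeta|>|\zeta|.$$
Thus part (b) holds for any collection of candidates.

*Reaching a gate without entering its cone.* A chain in (5) has at most $t+1$ nodes. It therefore avoids at least one of the $2^{j-2}$ candidate cones belonging to its endpoint $z$.

For each candidate $g=zw$, choose the arrival time $s\le t$ that maximizes the probability that a $D$-chain from $(\zeta,0)$ to $(z,s)$ avoids $gD$. Since $z\notin gD$, Lemma 1(e) gives a walk from $z$ to $g\zeta$ of length at most $J$ that avoids $gD$. This walk lies in $D$. Append its unit arrows, and let $s_g\le T:=t+J$ be the resulting arrival time.

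Let $\mathcal E_g$ be the event that some $D$-chain from $(\zeta,0)$ to $(g\zeta,s_g)$ avoids $gD$. By (5) and Assumption 3,
$$\sum_g\mathbb P(\mathcal E_g)\ge\frac{\varepsilon^Jt^A}{t+1}\ge9(T+1),$$
provided that $A$, and then $t$, are large enough. Fix these values.

*Avoiding the other cones.* Keep each candidate with probability $1/(T+1)$, independently of everything else. On $\mathcal E_g$, fix one chain that realizes the event. It meets at most $T$ candidate cones, and $gD$ is not among them. The probability that $g$ is kept and all these cones are discarded is at least
$$\frac1{T+1}\Big(1-\frac1{T+1}\Big)^T\ge\frac1{3(T+1)}.$$
Hence, for some deterministic selection, the expected number of kept candidates $g$ such that $(g\zeta,s_g)$ is reached by a $D$-chain avoiding every kept cone is at least $3$. Take this selection for the pairs $(g_i,s_i)$, and let $Q=(D\cap B(\zeta,T))\setminus\bigcup_ig_iD$. ∎

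## Appendix C: Proof of Proposition 2

Let $h_t(r)=\mathbb P(Y_t\ge r)$ and $\Phi(x)=1-\mathbb E(1-x)^Z$. The function $\Phi$ is increasing on $[0,1]$, with $\Phi(0)=0$ and $\Phi'(0)\ge3$. So there is $\eta\in(0,1/2)$ with $\Phi(x)\ge2\min\{x,\eta\}$.

The children of the individual $(o,0)$ start independent copies of the confined infection by time $T$. Proposition 1(b) therefore gives
$$h_{t+T}(r+1)\ge\Phi(h_t(r))\ge2\min\{h_t(r),\eta\}.\tag{6}$$
Let $m_t$ be the largest integer with $h_t(m_t)\ge\eta$. These integers are nondecreasing, and (6) gives $m_{t+T}\ge m_t+1$.

Deleting the last arrow of a chain shows that $Y_{t+1}\le Y_t+1$. Together with (6), this yields
$$h_t(r-T)\ge2\min\{h_t(r),\eta\}.$$
Beyond $m_t$, the function $h_t$ thus at least halves every $T$ steps. Consequently $h_t(m_t+r)\le Ce^{-cr}$ for all $t$ and $r$, the bound being trivial for $r\le0$.

Now use (4), together with $Y_{t-s+j_s}\le Y_{t-s}+j_s$ and $m_t-m_{t-s}\ge\lfloor s/T\rfloor$:
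$$\mathbb P(R_t\ge m_t+r)\le C\sum_{s\ge0}(s+2)^Ce^{-c(r+\lfloor s/T\rfloor-j_s-\Lambda)}.$$
Since $j_s=O(\log(s+2))$, the right side is at most a constant times $e^{-cr}$. ∎

## Appendix D: Proof of Proposition 3

We use two standard facts about a supercritical Galton–Watson process [14, Ch. I]. Conditioned on extinction, if this is possible, it is subcritical, so its extinction time has an exponential tail. Conditioned on survival, the individuals with infinite lines of descent form a Galton–Watson tree with no leaves and the same mean.

(a) We use a restart argument of the kind familiar from oriented percolation [15]. Condition on the labels in $X_\ell$, with $\tau_\ell<\infty$. The trial then depends only on labels in $U_\ell$. By Assumption 3, it succeeds with probability at least $\varepsilon^{2K+1}$ times the survival probability of a family.

If the trial fails, let $\nu=0$ when one of the initial unit arrows is closed. Otherwise, let $\nu$ be the first empty generation. For a suitable integer $C_0$, the event that trial $\ell$ fails with $\nu=i$ is determined by the labels in $B_{\ell+C_0(i+1)}$. Since $\nu$ has an exponential tail on failure, there are $\mu>0$ and $\beta<1$ such that
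$$\mathbb E\big[e^{\mu C_0(\nu+1)};\ \text{failure}\ \big|\ \text{labels in }X_\ell\big]\le\beta.$$

Start with $\ell_0=0$. If trial $\ell_j$ takes place and fails with value $\nu$, put $\ell_{j+1}=\ell_j+C_0(\nu+1)$. Otherwise stop. The event that $\ell_j$ is defined and equals $\ell$ is determined by the labels in $B_\ell\subset X_\ell$. By induction,
$$\mathbb E[e^{\mu\ell_j};\ \ell_j\text{ is defined}]\le\beta^j.$$
On the event in (a), all trials up to $n$ take place and fail, so some $\ell_j$ exceeds $n$. This has probability at most $e^{-\mu n}/(1-\beta)$.

(b) We consider the family in trial $\ell$ without conditioning on the initial unit arrows. If it survives, follow the leftmost ray in its tree of infinite lines of descent. This ray branches independently at each step with a fixed positive probability. Each branching before generation $n$ contributes a different individual to generation $n$. Hence, except with probability $Ce^{-cn}$, a surviving family has at least $cn$ individuals in generation $n$.

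Each such individual $(g,s)$ has $|g|\le Cn$ and $s\le\tau_\ell+Cn$. Their cones are disjoint, and the labels in these cones were not used to determine generation $n$. Applying Proposition 1(b) at the last common ancestor shows that Gromov products between different cones are at most $Cn$. This remains true when the gates are included, since each gate is adjacent to its cone.

By Proposition 2, each individual independently has probability at least $\eta$ of starting a $gD$-chain that reaches a node $gy$ with $|y|\ge m_{t'}$ by time $s+t'$. A binomial tail bound gives $\lceil c_1n\rceil$ such individuals, except with probability $Ce^{-cn}$. If the trial succeeds, all these chains extend back to $(o,0)$. Since $|gy|\ge m_{t'}-|g|$, the claim follows. ∎

## Appendix E: Proof of Proposition 4

Suppose $\mathcal E$ occurs. For each source $x$, inequality (1) shows that at most one index $i$ has $(v_i|x)>\Delta+\delta$. Discard these indices. For each remaining $i$ and each $x\in S$,
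$$d(v_i,x)=|v_i|+|x|-2(v_i|x)\ge|v_i|-(v_i|x)>R_t.$$
Thus $v_i\notin W_t$, and there is a carrier $u_i\in A_t$ within distance $J$ of $v_i$. These carriers satisfy
$$|u_i|\ge R_t-J,\qquad (u_i|u_j)\le3J\quad(i\ne j).\tag{7}$$
They are distinct because $|u_i|>3J$.

The existence of $N-k$ distinct carriers satisfying (7) is determined by $(W_t,A_t)$. When they exist, choose them by a fixed rule and divide them into $k+1$ groups, each of size at least $\lfloor(N-k)/(k+1)\rfloor$. By Assumption 4, every group contains an observed node, except with the stated probability.

In that case, let $\hat S$ be a $k$-Jordan center set. Comparison with $S$ shows that every observed node is within distance $R_t$ of $\hat S$. So some $\hat s\in\hat S$ is within distance $R_t$ of two of the chosen carriers. By (1) and (7), one of the two, say $u$, has $(\hat s|u)\le3J+\delta$. Then
$$R_t\ge d(\hat s,u)=|\hat s|+|u|-2(\hat s|u)\ge|\hat s|+R_t-7J-2\delta .$$
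Hence $|\hat s|\le7J+2\delta$. ∎

## Appendix F: Proof of Theorem 1

Fix $t$, a large integer $n$, and $\ell\le n$. Condition on the labels in $X_\ell$, with $\tau=\tau_\ell<\infty$. If $\tau\ge t$, then $W_t\subset X_\ell$, so $R_t\le n+K$. Suppose now that $\tau<t$.

We first bound $R_t$. Consider a chain from $(o,0)$ that ends in $U_\ell$ by time $t$. Its last entry into $U_\ell$ is at a point $(y,\tau+i)$ with $i\ge1$ and $|y|\le n+K+1$. Chains that lie in $U_\ell$ are independent of the labels in $X_\ell$, and $m_{t-\tau-i}\le m_{t-\tau}-\lfloor i/T\rfloor$. By Proposition 2, the conditional probability that $R_t>m_{t-\tau}+C_2n$ is at most
$$|B_{n+K+1}|\sum_{i\ge1}Ce^{-c(C_2n-n-K-1+\lfloor i/T\rfloor)}.$$
This is at most $Ce^{-n}$ if the constant $C_2$ is large enough.

Choose an integer $C_3>C_2+2C_1+\delta$, and put
$$t'=t-\tau+TC_3n,\qquad \Delta=C_1n,\qquad J=(C_1+TC_3)n.$$
Then $m_{t'}\ge m_{t-\tau}+C_3n$. By Proposition 3(b), except with conditional probability $Ce^{-cn}$, success of trial $\ell$ gives $\lceil c_1n\rceil$ nodes $v_i\in W_{t+J}$ whose mutual Gromov products are at most $\Delta$ and which satisfy
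$$|v_i|\ge m_{t-\tau}+(C_3-C_1)n>R_t+\Delta+\delta.$$

Sum the exceptional probabilities over $\ell\le n$, and use Proposition 3(a). Outside an event of probability $Ce^{-cn}$, either $R_t\le\max\{4J,n+K\}$, or the event $\mathcal E$ of Proposition 4 occurs with $N=\lceil c_1n\rceil$.

In the first case, $\mathrm{err}_t\le2R_t\le Cn$. In the second, Proposition 4 with $k=1$ gives $\mathrm{err}_t\le7J+2\delta$, outside a further event of probability $Ce^{-cn}$. Thus $\mathbb P(\mathrm{err}_t>Cn)\le Ce^{-cn}$ uniformly in $t$, which proves the theorem. ∎

## Appendix G: Proof of Proposition 5

### A. Verification of the Assumptions

All variables $\xi$ below are independent and uniform on $[0,1]$. The label $\omega_y$ consists of the rates of $y$ and the variables $\xi(y,\cdot)$ and $\xi(\cdot,y,\cdot)$.

*SI and SIS models.* Let $y$ be infected at time $s$ if either of the following holds:

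- it was infected at time $s-1$, and $\xi(y,s)\le p_i(y)$;
- a neighbor was infected at time $s-1$, and $\xi(y,s)\le p_s(y)$.

Since $p_s\le p_i$, this realizes the model. Declare $(x,s)\to(y,s')$ open if $\xi(x,j)\le p_i(x)$ for all $s<j<s'$ and $\xi(y,s')\le p_s(y)$.

*SIR and SIRI models.* Use $\xi(x,\cdot)$ to generate the states of $x$ as a function of its *age*, the time since its first infection. Thus $x$ is infected at age $0$, and is infected at age $j\ge1$ if $\xi(x,j)$ is at most $p_i(x)$ or $p_r(x)$, according to its previous state. For every $s$, declare $(x,s)\to(y,s+j)$ open if $x$ is infected at age $j-1$ and $\xi(x,y,j)\le p_s(y)$.

In both constructions, the first infection time of a node is the earliest arrival time of a chain, and Assumption 2 holds.

For SI, SIS and SIR, the arrows are increasing functions of the rates and of the variables $-\xi$. These form an associated family, because independent associated families are jointly associated [16]. Hence Assumption 3 holds with $\varepsilon=\mathbb Ep_s(v)$. Assumption 4 holds with $A_t$ the set of currently infected nodes.

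For SIRI, let $\varepsilon$ be a lower bound on the three rates. Decreasing $\xi(x,y,1)$ only opens arrows, and $\xi(x,y,1)\le\varepsilon$ opens the unit arrows from $x$ to $y$. This gives Assumption 3. For Assumption 4, take $A_t=W_t$. Given the history through time $t-1$ and the set $W_t$, the nodes of $W_t$ are infected at time $t$ independently, each with probability at least $\varepsilon$.

In the SIRI model, the shortest open arrow along a given link has expected duration at most $\varepsilon^{-2}$. By Markov's inequality, each node $x$ is infected by time $2|x|\varepsilon^{-2}$ with probability at least $1/2$. Balls grow exponentially by Lemma 1(c), so this model is supercritical.

### B. Survival Implies Supercriticality

For the other three models, $\varphi_t(x)=\mathbb P(x\in W_t)$ satisfies
$$\varphi_{s+t}(xy)\ge\varphi_s(x)\varphi_t(y).\tag{8}$$
For SIR, this follows from association, because the arrows do not depend on their starting times. For SI and SIS, condition on the rates and restart from $x$ at its first infection time, using the Markov property and monotonicity. The two resulting conditional probabilities increase with the rates, so association gives (8).

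Suppose that $\theta=\mathbb P(|W_\infty|=\infty)>0$ and that $\mathbb E|W_t|$ is polynomially bounded. We derive a contradiction in three steps. The first adapts a supermultiplicativity argument that is standard for the contact process on trees [17, Part I].

*Step 1: $\mathbb E|W_\infty\cap\partial B_\ell|$ is bounded in $\ell$.* Let $\ell>2M$. Divide $\partial B_\ell$ into a bounded number of separated sets $F$, each of which avoids $H(f^{-1})$ for some $f\in\{a,b\}$.

Fix such $F$ and $f$. By Lemma 1(c),(d), the cones $g(z)D$, $z\in F$, are disjoint, and their nodes $u$ satisfy $(u|z)>M$. Lemma 1(b) gives $(u|f^{-1})\le M$, and hence $fg(z)D\subset H^+(f)\subset D$.

So the elements $fg(z)$ map $D$ into disjoint subsets of itself, and their $|F|^n$ products of length $n$ are distinct. By (8) and $\varphi_{|x|}(x)\ge\varepsilon^{|x|}$,
$$\mathbb E|W_{n(t+3\Lambda)}|\ge\Big(\varepsilon^{3\Lambda}\sum_{z\in F}\varphi_t(z)\Big)^n.$$
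Polynomial growth forces $\sum_{z\in F}\varphi_t(z)\le\varepsilon^{-3\Lambda}$. Now let $t\to\infty$.

*Step 2: the infection can survive in a cone.* Let $w\in\mathcal P_j$, and suppose that $W_\infty$ meets $wH(b)\subset wD$. The set $W_\infty$ is connected and $o\notin wD$. It therefore contains a self-avoiding walk from $w(V\setminus D)\subset wH(a^{-1})$ to $wH(b)$ whose nodes after the first lie in $wD$. By Lemma 1(a),
$$\sum_{x\in W_\infty\cap wD}e^{-\lambda d(w,x)}\ge c_0.$$
The cones $wD$ are disjoint, so Step 1 gives
$$c_0\sum_{w\in\mathcal P_j}\mathbb P\big(W_\infty\cap wH(b)\ne\emptyset\big)\le C\sum_{\ell\ge0}\min\{1,e^{-\lambda(\ell-j\Lambda)}\}=O(j).$$
Since $|\mathcal P_j|=2^{j-1}$, one of these probabilities is less than $\theta$ when $j$ is large. For this $w$, the outbreak is infinite and avoids $wH(b)$ with positive probability.

By Lemma 1(b), $(wb)^{-1}$ maps $V\setminus wH(b)$ into $H^+(b^{-1})\subset D$. Translate by this element and prepend a walk from Lemma 1(e). By Assumption 3, $D$-chains from $(\zeta,0)$ reach infinitely many nodes with positive probability.

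*Step 3: $\mathbb E|W_\infty\cap\partial B_\ell|$ is unbounded.* Fix $j$ and let $N=2^{j-1}$. For $w\in\mathcal P_j$, the gate $w\zeta$ is adjacent to $H^+(a)\cup H^+(b)$, so it lies in $H(a)\cup H(b)\subset D$. Join $\zeta$ to each of these gates by a walk from Lemma 1(e).

By Step 2 and independence, the confined infections started at the ends of these walks survive in all $N$ cones with positive probability. By Assumption 3, we may also require the walks to be open. So, with some probability $p_N>0$, the nodes reached by $D$-chains from $(\zeta,0)$ contain $N$ disjoint infinite connected sets. This event is increasing.

Let $\mathcal A$ be the event that $W_\infty$ contains $N$ such sets. Using the walk and the cone of trial $\ell$, we get
$$\mathbb P(\mathcal A\mid\text{labels in }X_\ell)\ge\varepsilon^{2K+1}p_N\qquad\text{on }\{\tau_\ell<\infty\}.$$
The sets $X_\ell$ exhaust $V$. By Lévy's zero–one law, $\mathcal A$ occurs almost surely on $\{|W_\infty|=\infty\}$. An infinite connected set meets every sufficiently large sphere, so Fatou's lemma gives
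$$\liminf_{\ell\to\infty}\mathbb E|W_\infty\cap\partial B_\ell|\ge\theta N.$$
Since $N$ is arbitrarily large, this contradicts Step 1. ∎

## Appendix H: Proof of Theorem 3

By translation, assume $x=o$. Define the trials using chains from $o$ alone. These chains also contribute to the outbreak from $S$.

Applying Proposition 2 to each source gives $R_t\le m_t+n$, except with probability $kCe^{-cn}$. Choose an integer $C_3>1+2C_1+\delta$, and apply Proposition 3 with $t'=t+TC_3n$. Except with probability $kCe^{-cn}$, survival of $o$ implies that, for some $\ell\le n$ with $\tau_\ell<\infty$, there are $N=\lceil c_1n\rceil$ nodes $v_i\in W_{t+\tau_\ell+(C_1+TC_3)n}$ with
$$|v_i|\ge m_t+(C_3-C_1)n>R_t+C_1n+\delta,\qquad (v_i|v_j)\le C_1n\quad(i\ne j).$$

Fix $n$ so large that $N>k$, and that this exceptional probability and the one in Proposition 4 sum to at most $\alpha/2$. Next, choose an integer $\tau^*$ with
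$$\mathbb P(\tau^*<\tau_\ell<\infty\text{ for some }\ell\le n)\le\alpha/2.$$
Put $\Delta=C_1n$ and $J=\tau^*+(C_1+TC_3)n$, and choose $t_0$ with $m_{t_0}>4J$. None of these choices depends on $S$ or $t$. For $t\ge t_0$, Proposition 4 gives the theorem with $r=7J+2\delta$. ∎

## Appendix I: Proofs of Propositions 6 and 7

### A. Proof of Proposition 6

Suppose $x$ is the only infected node. For each $y$ equal or adjacent to $x$, the next infected set is $\{y\}$ with probability at least a constant $\pi>0$.

Fix $v$ with $|v|=2r+1$. Whether the source is $o$ or $v$, the infected set at time $2r+1$ equals $\{v\}$ with probability at least $\pi^{2r+1}$. Given this event, $V_t$ has the same law for both sources, and it is nonempty with probability at least $\theta=\mathbb P(|W_\infty|=\infty)$. No estimate is within distance $r$ of both $o$ and $v$. One of the two error probabilities is therefore at least $\theta\pi^{2r+1}/2$. ∎

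### B. Proof of Proposition 7

Write nodes as $(x,n)$, with $x$ in the tree and $n\in\mathbb Z$. The distance in $G$ is the maximum of the two coordinate distances. Let the source be $(o,0)$, and use the construction in Appendix G.

Give a chain from the source that reaches $(x,n)$ at time $s$ the weight $e^{\mu(n-\sigma s)}$. The expected total weight of the chains with $j$ arrows is at most
$$\left(\frac{5(e^\mu+1+e^{-\mu})}{6(e^{\mu\sigma}-1)}\right)^j.$$
The ratio is less than one for large $\mu$ and some $\sigma<1$, so the total weight of all chains is almost surely finite. By symmetry, there is an almost surely finite $C'$ such that $|n|\le\sigma t+C'$ for all $t$ and all $(x,n)\in W_t$.

Next, suppose that a chosen node over $x$ is infected at time $|x|$. For each child $x'$ of $x$, this node has three neighbors over $x'$. At least one of them is infected at time $|x|+1$ with probability $1-(5/6)^3>1/3$, and we then choose one. These events are independent for different tree vertices $x'$, so they define a supercritical branching process.

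With positive probability, this process survives in two different branches at $o$. Then, for every $t$, the set $W_t$ contains two nodes at distance $2t$, so every node is at distance at least $t$ from some node of $W_t$. On the other hand, $(o,n)$ is within distance $t$ of all of $W_t$ whenever $|n|\le(1-\sigma)t-C'$. All these nodes are Jordan centers. ∎
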